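# One Rescaling Suffices: A Short Convergence Proof for Directed Personalized Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the main theorem of Zheng, Naghizadeh, and Yener on DiPLe, which states that the mixture models converge at rate $O(1/t)$. We stack an agent's error with its neighbors' errors and shrink the first block by a constant factor. One Cauchy–Schwarz inequality then reduces the coupled system to the textbook recursion for a single run of stochastic gradient descent. The printed theorem needs correction, since its assumptions are contradictory. We prove the full $O(1/t)$ rate after two changes: a lower bound on the step sizes, and linear growth of the gradients in place of bounded gradients. Counterexamples show that the rate fails without the first change, and that the dimension-free bound claimed in the original proof fails without the second.**

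***Index Terms*—Personalized learning, Decentralized learning, Stochastic approximation.**

## I. Introduction

In peer-to-peer personalized learning, agents with different data help each other train different models. DiPLe [1] does this by learning a directed graph, along which each agent mixes its own model with those of its neighbors. Its main guarantee [1, Theorem 1] concerns a fixed graph and step sizes $\eta_t=\beta/(t+r)$. It asserts that the mean squared error of each mixture model is $O(1/t)$.

This guarantee has three defects.

- The losses are assumed to be both strongly convex and Lipschitz on the whole space. The first property forces quadratic growth and the second forbids it, so the printed theorem holds vacuously. A meaningful version can bound the gradients only on a region containing the iterates.
- The final induction needs a lower bound on $\beta$ that the statement omits.
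- The neighbors contribute a term of order $\eta_t$ in [1, Eq. (17)], which is counted as order $\eta_t^2$ in [1, Eq. (18)]. We show that the bound derived from this step is false.

We therefore prove a corrected theorem, with the same algorithm, error measure, and rate. The proof has the following advantages: (1) it handles all the coupling between agents in one inequality; (2) it uses no auxiliary lemma and no separate convergence result for the neighbors; and (3) it removes the upper bounds on the step sizes in [1], and gives $O(1/t)$ on the largest possible range of $\beta$.

Section II discusses earlier analyses, and Section III recalls the algorithm. Section IV states the theorem and explains the corrections. The entire proof is Appendix A; the other appendices only concern the choice of hypotheses. The generalization bound of [1] is a separate result, which we do not address.

## II. Related Work

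*Mixtures of models* were analyzed by Deng et al. [2], who mix a local model with a global one. For smooth, strongly convex losses, they bound the error of an averaged iterate, up to a residual that depends on heterogeneity. The argument in [1] adapts [2] and [3], and estimates three terms of the one-step error separately. In contrast, we estimate one inner product for the stacked system.

*Stochastic approximation with coupled sequences* provides the closest valid results that we know. Shen and Chen [4] obtain $O(1/t)$ for strongly monotone, Lipschitz updates, with a suitably chosen step size for each sequence. Huang et al. [5] remove their smoothness condition on the fixed points, at the cost of a logarithmic factor. These works allow two-way coupling, so they derive tracking estimates for the individual sequences and then combine them. Chandak [6] proves an $O(1/t)$ bound for two sequences, and notes that treating them as one variable requires the joint map to be strongly monotone. In DiPLe the coupling is one-way, and a rescaling supplies the monotonicity that is needed.

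Our tools are classical. Shrinking one block of a triangular system is a standard device for cascades in contraction theory; see [7]. The final induction is a form of Chung's lemma [8], also used in [1], [3]. The need for a large enough $\beta$ in ordinary stochastic gradient descent (SGD) is discussed in [9], and the conflict between strong convexity and bounded gradients in [10]. Our second counterexample follows Harvey et al. [11] in adding a quadratic to a maximum of affine functions in high dimension. Their lower bound concerns the function value of one sequence, whereas ours concerns the distance to the optimum under coupling.

## III. Problem Formulation and Algorithm

### A. Notation and problem formulation

Each agent $j$ has a differentiable loss $f_j:\mathbb{R}^d\to\mathbb{R}$ with minimizer $\mathbf{w}_{loc,j}$. Fix an agent $i$. Sums over $j$ run over its $K$ neighbors, the agents $j\ne i$ with $\alpha_{ij}>0$. The weights satisfy $\alpha_{ii}+\sum_j\alpha_{ij}=1$. We take $\alpha_{ii}>0$, as the step size conditions of [1] also require.

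The mixture model is $\bar{\mathbf{w}}_i^t=\alpha_{ii}\mathbf{w}_i^t+\sum_j\alpha_{ij}\mathbf{w}_{loc,j}^t$. Since $\alpha_{ii}>0$, agent $i$ can place its mixture anywhere in $\mathbb{R}^d$. The optimal mixture $\bar{\mathbf{w}}_i$ is therefore the minimizer of $f_i$. We denote the errors by

$$\mathbf{x}^t=\bar{\mathbf{w}}_i^t-\bar{\mathbf{w}}_i,\qquad \mathbf{y}_j^t=\mathbf{w}_{loc,j}^t-\mathbf{w}_{loc,j}.$$

### B. Stage II of DiPLe

The models at $t=1$ are given. At each step, every neighbor updates its local model by SGD, and agent $i$ updates $\mathbf{w}_i^t$ by SGD on the loss of its mixture [1, Eq. (4)]. By the chain rule,

$$\begin{aligned}
\mathbf{y}_j^{t+1}&=\mathbf{y}_j^t-\eta_t\nabla f_j(\mathbf{w}_{loc,j}^t;\xi_j^t),\\
\mathbf{x}^{t+1}&=\mathbf{x}^t-\eta_t\Big(\alpha_{ii}^2\nabla f_i(\bar{\mathbf{w}}_i^t;\xi_i^t)+\sum_j\alpha_{ij}\nabla f_j(\mathbf{w}_{loc,j}^t;\xi_j^t)\Big),
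\end{aligned}\tag{1}$$

where $\xi_j^t$ is the sample drawn by agent $j$ at time $t$.

## IV. Analytical Results

### A. Convergence of the mixture models

*Assumption 1:* Each stochastic gradient in (1) is unbiased given the past, and its mean squared deviation from the true gradient is at most $\sigma^2$.

*Assumption 2:* Each loss $f$ is $\mu$-strongly convex. We use only the consequence $\langle\nabla f(\mathbf{w}),\mathbf{w}-\mathbf{w}^*\rangle\ge\mu\|\mathbf{w}-\mathbf{w}^*\|^2$, where $\mathbf{w}^*$ minimizes $f$.

*Assumption 3:* Almost surely, for all $t$ and all neighbors $j$,

$$\|\nabla f_j(\mathbf{w}_{loc,j}^t)\|\le L\|\mathbf{y}_j^t\|,\qquad \|\nabla f_i(\bar{\mathbf{w}}_i^t)\|\le L(1+\|\mathbf{x}^t\|).$$

The first two assumptions are those used in the proof in [1]. The third replaces its Lipschitz assumption, and holds in either of the following cases.

- The gradients are $L$-Lipschitz, as in [2], [3]. This includes linear models on finite datasets with ridge regularization and the squared, logistic, or squared hinge loss.
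- The gradients at the iterates are bounded by some $G$, which is what the proof in [1] uses, and each neighbor's loss is twice differentiable at its minimizer. Indeed, $\|\nabla f_j(\mathbf{w})\|\le\ell\|\mathbf{w}-\mathbf{w}_{loc,j}\|$ then holds for some $\ell$ within some distance $\rho$ of the minimizer, and we take $L=\max\{G,\ell,G/\rho\}$.

**Theorem 1:** *Suppose that Assumptions 1–3 hold and that $\eta_t=\beta/(t+r)$ with $\beta,r>0$. For every $p\in(0,1]$ with $p<2\alpha_{ii}^2\mu\beta$, there is a constant $C$ such that*

$$\mathbb{E}\|\bar{\mathbf{w}}_i^t-\bar{\mathbf{w}}_i\|^2\le\frac{C}{(t+r)^p}\qquad\text{for all }t\ge1.$$

*In particular, the mixture model converges for every $\beta>0$, and the rate is $O(1/t)$ whenever $2\alpha_{ii}^2\mu\beta>1$. The constant depends only on $\mu,L,\sigma,K,\alpha_{ii},\beta,r,p$ and the norms of the initial errors.*

The proof is in Appendix A. The induction in [1] requires $(\alpha_{ii}^2-K/n)\mu\beta>1$, where $n>0$ is an auxiliary parameter. Theorem 1 covers all such step sizes.

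**Intuition.** The neighbors' local models move the mixture, but the mixture never moves them. Multiplying the mixture's error by a small $\varepsilon$ thus leaves every restoring force unchanged, while multiplying the only coupling term by $\varepsilon$.

### B. Necessity of the corrections

The statement in [1] permits arbitrarily small $\beta$. The first example shows that the threshold in Theorem 1 cannot be lowered.

**Proposition 1:** *If $2\alpha_{ii}^2\mu\beta\le1$, there is a one-dimensional quadratic instance satisfying Assumptions 1–3, with bounded iterates, for which $t\,\mathbb{E}\|\mathbf{x}^t\|^2\to\infty$.*

For larger $\beta$, the proof in [1] claims the bound $v/(t+r)$. Its constant $v$ depends only on $\mu$, $\sigma$, the gradient bound, the weights, the step size parameters, and the initial error. The second example rules out every bound of this kind.

**Proposition 2:** *Take two agents with $i=1$, $\alpha_{11}=\alpha_{12}=\frac12$, $\sigma=0$, and $\eta_t=5/(t+9)$. For each $T\ge8$, there are a dimension $d$, infinitely differentiable $1$-strongly convex losses $f_1,f_2$, and initial errors of norm at most $3$, such that*

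$$\|\bar{\mathbf{w}}_1^T-\bar{\mathbf{w}}_1\|^2\ge\frac{\ln T}{T}.$$

*Moreover, all iterates $\bar{\mathbf{w}}_1^t$ and $\mathbf{w}_{loc,2}^t$ lie in a ball on which both losses are $126$-Lipschitz.*

With $n=100$, these step sizes satisfy all the conditions of [1], including the omitted one. So the gap in that proof cannot be closed by a sharper estimate. Bounded gradients do still give convergence.

**Proposition 3:** *Replace Assumption 3 by a bound $G$ on the true gradients at the iterates in (1). If $2\alpha_{ii}^2\mu\beta>1$, then $\mathbb{E}\|\mathbf{x}^t\|^2=O(t^{-1/2})$.*

The propositions are proved in Appendices B–D.

## V. Conclusion

After one rescaling, stage II of DiPLe can be analyzed as a single SGD recursion. This gives a short proof of the corrected $O(1/t)$ theorem, with the exact threshold on the step sizes.

One reading of the original claim remains unsettled here. Suppose that $\beta$ is above the threshold and the gradients are bounded at the iterates, but some neighbor's loss is not twice differentiable at its minimizer and violates Assumption 3. Proposition 2 excludes a dimension-free $O(1/t)$ bound based on the gradient bound alone, and Proposition 3 gives a slower rate, which we do not claim is optimal. We neither prove nor refute $O(1/t)$ in this case when the constant may depend on the dimension.

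## Appendix

### A. Proof of Theorem 1

Choose $\varepsilon\in(0,1]$ so small that $\lambda:=\alpha_{ii}^2\mu-\varepsilon L$ satisfies $2\lambda\beta>p$. Set

$$\mathbf{z}^t=\big(\varepsilon\mathbf{x}^t,(\mathbf{y}_j^t)_j\big),\qquad \Delta_t=\mathbb{E}\|\mathbf{z}^t\|^2,$$

and write (1) as $\mathbf{z}^{t+1}=\mathbf{z}^t-\eta_t\mathbf{g}^t$. With $\mathbb{E}_t$ denoting expectation given the past,

$$\begin{aligned}
\langle\mathbf{z}^t,\mathbb{E}_t\mathbf{g}^t\rangle
&=\varepsilon^2\alpha_{ii}^2\langle\mathbf{x}^t,\nabla f_i(\bar{\mathbf{w}}_i^t)\rangle+\sum_j\langle\mathbf{y}_j^t,\nabla f_j(\mathbf{w}_{loc,j}^t)\rangle+\varepsilon\Big\langle\varepsilon\mathbf{x}^t,\sum_j\alpha_{ij}\nabla f_j(\mathbf{w}_{loc,j}^t)\Big\rangle\\
&\ge\alpha_{ii}^2\mu\|\mathbf{z}^t\|^2-\varepsilon L\|\mathbf{z}^t\|^2=\lambda\|\mathbf{z}^t\|^2.
\end{aligned}$$

The first two terms are bounded by Assumption 2 and $\alpha_{ii}\le1$. The last is bounded by Cauchy–Schwarz, since its two vectors have norms at most $\|\mathbf{z}^t\|$ and $L\|\mathbf{z}^t\|$.

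Next, $\|\mathbf{g}^t\|^2$ is at most twice the sum of the squared norms of the $K+1$ stochastic gradients. Assumptions 1 and 3 thus give $\mathbb{E}\|\mathbf{g}^t\|^2\le M(1+\Delta_t)$, with $M=2(K+1)\sigma^2+4L^2/\varepsilon^2$. Expanding $\|\mathbf{z}^t-\eta_t\mathbf{g}^t\|^2$ yields

$$\Delta_{t+1}\le(1-2\lambda\eta_t+M\eta_t^2)\Delta_t+M\eta_t^2.$$

In particular, every $\Delta_t$ is bounded in terms of $t$ and the listed parameters. Write $s=t+r$ and fix $c\in(p,2\lambda\beta)$. From some $t_0$ on, we have $s\ge c$ and

$$\Delta_{t+1}\le\Big(1-\frac cs\Big)\Delta_t+\frac{M\beta^2}{s^{1+p}}.\tag{2}$$

Take $v\ge M\beta^2/(c-p)$ large enough that $\Delta_t\le vs^{-p}$ for all $t\le t_0$. This bound persists by induction, because (2) and the convexity of $s\mapsto s^{-p}$ give

$$\Delta_{t+1}\le v\,(s^{-p}-ps^{-p-1})\le v\,(s+1)^{-p}.$$

Since $\mathbb{E}\|\mathbf{x}^t\|^2\le\Delta_t/\varepsilon^2$, the theorem holds with $C=v/\varepsilon^2$. ∎

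### B. Proof of Proposition 1

Let every loss be $\mu w^2/2$, and start all models at $0$. The neighbors use exact gradients, and so stay at $0$. Agent $i$ uses the stochastic gradient $\mu(w-\xi^t)$, where the $\xi^t$ are independent uniform signs. With $\gamma=\alpha_{ii}^2\mu\beta\le\frac12$ and $s=t+r$,

$$x^{t+1}=(1-\gamma/s)x^t+(\gamma/s)\xi^t\in[-1,1].$$

Since $(1-\gamma/s)^2\ge1-1/s$, the error $D_t=\mathbb{E}(x^t)^2$ satisfies $sD_{t+1}\ge(s-1)D_t+\gamma^2/s$. Summing over $t$ proves the claim, as the harmonic series diverges. ∎

### C. Proof of Proposition 2

We prescribe the trajectories and then fit losses to them.

**Lemma 1:** *Let $\mathbf{q}$ be orthogonal to the vectors $\mathbf{q}_t,\mathbf{v}_t$, $1\le t\le T$, and let $\|\mathbf{q}\|,\|\mathbf{v}_t\|\le G$. Suppose that $\langle\mathbf{v}_t,\mathbf{q}_t-\mathbf{q}_u\rangle>0$ for $u\ne t$, and that $\langle\mathbf{v}_t,\mathbf{q}_t\rangle>\|\mathbf{q}\|^2$. Then some convex, $G$-Lipschitz, $C^\infty$ function $\phi$ has $\nabla\phi(\mathbf{q}_t)=\mathbf{v}_t$ for all $t$ and $\nabla\phi(\mathbf{q})=-\mathbf{q}$.*

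*Proof:* For small $\delta>0$, take the maximum of the affine functions $\langle\mathbf{v}_t,\mathbf{w}-\mathbf{q}_t\rangle$, $1\le t\le T$, and $-\delta-\langle\mathbf{q},\mathbf{w}\rangle$. The $t$-th is strictly largest at $\mathbf{q}_t$, and the last is strictly largest at $\mathbf{q}$. Convolve the maximum with a smooth probability density supported sufficiently close to $0$. ∎

*Trajectories.* Hilbert's inequality [12] states that every finite square matrix with entries $1/(t-k)$ off the diagonal, and $0$ on it, has operator norm at most $\pi$. Let $H$ be this matrix of order $2T$, divided by $\pi$. Then $\begin{pmatrix}I&H\\H^\top&I\end{pmatrix}$ is positive semidefinite, and hence is a Gram matrix. So there are two orthonormal systems $(\mathbf{a}_k)_{k\le2T}$ and $(\mathbf{b}_k)_{k\le2T}$ with $\langle\mathbf{b}_t,\mathbf{a}_k\rangle=H_{tk}$.

Let $\mathbf{c}_0,\dots,\mathbf{c}_{T+1}$ be orthonormal and orthogonal to both systems. For $1\le t\le T+1$, put

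$$X_t=\sum_{k=t}^{2T}\eta_k\mathbf{a}_k+4\eta_t\mathbf{c}_t,\qquad Y_t=\sum_{k=t}^{2T}\eta_k\mathbf{b}_k+4\eta_t\mathbf{c}_t.$$

For $t\le T$, define

$$\mathbf{p}_t=4\mathbf{c}_t-4\frac{\eta_{t+1}}{\eta_t}\mathbf{c}_{t+1},\qquad P_t=4\mathbf{a}_t-2\mathbf{b}_t+2\mathbf{p}_t,\qquad Q_t=\mathbf{b}_t+\mathbf{p}_t.$$

Then

$$Y_{t+1}=Y_t-\eta_tQ_t,\qquad X_{t+1}=X_t-\eta_t\big(\tfrac14P_t+\tfrac12Q_t\big).\tag{3}$$

*Conditions of the lemma.* Set $X_{2T+1}=Y_{2T+1}=0$. Let $t\le T$ and $u\in\{1,\dots,T,2T+1\}\setminus\{t\}$. Orthonormality gives

$$\langle\mathbf{a}_t,X_t-X_u\rangle\ge0,\qquad\langle\mathbf{p}_t,X_t-X_u\rangle\ge16\eta_t.$$

Since $\sum_{k>t}\eta_k^2\le5\eta_t$ and $\eta_t\le\frac12$, it also gives

$$\langle X_t,X_t-X_u\rangle\le\|X_t\|^2\le17\eta_t^2+5\eta_t<14\eta_t.$$

The same bounds hold with $(\mathbf{b},Y)$ in place of $(\mathbf{a},X)$. Hence $\langle Q_t-Y_t,Y_t-Y_u\rangle>0$, and

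$$\langle P_t-X_t,X_t-X_u\rangle>-2\langle\mathbf{b}_t,X_t-X_u\rangle=\frac2\pi\sum_{\substack{\min(t,u)\le k<\max(t,u)\\k\ne t}}\frac{\eta_k}{|t-k|}\ge0.$$

For $u=2T+1$, the last expression is at least $\frac2\pi\eta_{2T}\ln T$, which is at least $(\ln T)/T$ for $T\ge8$. Also, $\|\mathbf{p}_t\|<6$ and $\|X_t\|^2=\|Y_t\|^2<7$.

*Losses.* We can now apply Lemma 1 twice with $G=21$. The data $(\mathbf{q}_t,\mathbf{v}_t)=(X_t,P_t-X_t)$ and $\mathbf{q}=\sqrt{(\ln T)/T}\,\mathbf{c}_0$ give $\phi_1$. The data $(Y_t,Q_t-Y_t)$ and $\mathbf{q}=0$ give $\phi_2$. Let $f_j(\mathbf{w})=\frac12\|\mathbf{w}\|^2+\phi_j(\mathbf{w})$. Then

$$\nabla f_1(X_t)=P_t,\qquad\nabla f_2(Y_t)=Q_t,\qquad\bar{\mathbf{w}}_1=\sqrt{(\ln T)/T}\,\mathbf{c}_0,\qquad\mathbf{w}_{loc,2}=0.$$

Start the mixture at $X_1$ and the neighbor at $Y_1$; both initial errors have norm less than $3$. By (3), the algorithm follows the prescribed trajectories. Since $X_T\perp\mathbf{c}_0$, its squared error at time $T$ is at least $(\ln T)/T$.

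*Boundedness.* Each update of the neighbor is a convex combination of its current model and $-\nabla\phi_2$. Its norm therefore never exceeds $21$, and its gradient has norm at most $42$. Each update of the mixture is a convex combination of its current value and $-\nabla\phi_1(\bar{\mathbf{w}}_1^t)-2\nabla f_2(\mathbf{w}_{loc,2}^t)$, so its norm never exceeds $105$. On the ball of radius $105$, both gradients have norm at most $126$. ∎

### D. Proof of Proposition 3

Each neighbor satisfies

$$\mathbb{E}\|\mathbf{y}_j^{t+1}\|^2\le(1-2\mu\eta_t)\mathbb{E}\|\mathbf{y}_j^t\|^2+(G^2+\sigma^2)\eta_t^2.$$

By the induction following (2), $\mathbf{e}^t=\sum_j\alpha_{ij}\mathbf{y}_j^t$ has $\mathbb{E}\|\mathbf{e}^t\|^2=O(1/t)$.

Put $\mathbf{u}^t=\mathbf{x}^t-\mathbf{e}^t$, so that $\mathbf{u}^{t+1}=\mathbf{u}^t-\eta_t\alpha_{ii}^2\nabla f_i(\bar{\mathbf{w}}_i^t;\xi_i^t)$. Assumption 2 gives $\|\mathbf{x}^t\|,\|\mathbf{e}^t\|\le G/\mu$, and therefore

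$$\langle\mathbf{u}^t,\nabla f_i(\bar{\mathbf{w}}_i^t)\rangle\ge\mu\|\mathbf{x}^t\|^2-G\|\mathbf{e}^t\|\ge\mu\|\mathbf{u}^t\|^2-4G\|\mathbf{e}^t\|.$$

It follows that $\mathbb{E}\|\mathbf{u}^{t+1}\|^2\le(1-2\alpha_{ii}^2\mu\eta_t)\mathbb{E}\|\mathbf{u}^t\|^2+O(t^{-3/2})$. The same induction with $p=\frac12$ gives $\mathbb{E}\|\mathbf{u}^t\|^2=O(t^{-1/2})$. The claim follows from $\mathbf{x}^t=\mathbf{u}^t+\mathbf{e}^t$. ∎

## References

[1] X. Zheng, P. Naghizadeh, and A. Yener, "DiPLe: Learning directed collaboration graphs for peer-to-peer personalized learning," in *IEEE Information Theory Workshop*, 2022, with supplementary material.

[2] Y. Deng, M. M. Kamani, and M. Mahdavi, "Adaptive personalized federated learning," *arXiv:2003.13461*, 2020.

[3] X. Li, K. Huang, W. Yang, S. Wang, and Z. Zhang, "On the convergence of FedAvg on non-IID data," *arXiv:1907.02189*, 2019.

[4] H. Shen and T. Chen, "A single-timescale analysis for stochastic approximation with multiple coupled sequences," *arXiv:2206.10414*, 2022.

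[5] Y. Huang, Z. Wu, S. Ma, and Q. Ling, "Single-timescale multi-sequence stochastic approximation without fixed point smoothness: Theories and applications," *arXiv:2410.13743*, 2024.

[6] S. Chandak, "$O(1/k)$ finite-time bound for non-linear two-time-scale stochastic approximation," *arXiv:2504.19375*, 2025.

[7] W. Lohmiller and J.-J. E. Slotine, "On contraction analysis for non-linear systems," *Automatica*, vol. 34, no. 6, pp. 683–696, 1998.

[8] K. L. Chung, "On a stochastic approximation method," *Annals of Mathematical Statistics*, vol. 25, no. 3, pp. 463–483, 1954.

[9] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, "Robust stochastic approximation approach to stochastic programming," *SIAM Journal on Optimization*, vol. 19, no. 4, pp. 1574–1609, 2009.

[10] L. M. Nguyen, P. H. Nguyen, M. van Dijk, P. Richtárik, K. Scheinberg, and M. Takáč, "SGD and Hogwild! Convergence without the bounded gradients assumption," in *International Conference on Machine Learning*, 2018.

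[11] N. J. A. Harvey, C. Liaw, Y. Plan, and S. Randhawa, "Tight analyses for non-smooth stochastic gradient descent," *arXiv:1812.05217*, 2018.

[12] H. L. Montgomery and R. C. Vaughan, "Hilbert's inequality," *Journal of the London Mathematical Society (2)*, vol. 8, pp. 73–82, 1974.
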